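\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{One-Parameter Regularization under Mesh Refinement for Control-Affine Problems with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control problems with vanishing constraints are often solved by discretizing with a step size $h$ and regularizing with a parameter $t$. We ask whether the computed points approach stationary points of the control problem. Our setting is the implicit Euler method for control-affine systems with a compact convex control set and constraints $(c_i(x)+\kappa_iu_i)u_i\le0$, where $u_i,\kappa_i\ge0$. Controls with $\kappa_i>0$ are assumed to be individually switchable to zero. For the global (Scholtes) regularization with $h=o(t)$ and tolerances $o(t)$, we prove that all limits of bounded sequences of approximate KKT points are T-extremals. This is a Fritz John type analogue of T-stationarity, convexified on the switching surfaces, which includes constancy of the Hamiltonian. Nothing is assumed about the switching structure, so sliding, grazing, simultaneous switches and infinitely many switches are covered. If all $\kappa_i$ are positive, no relation between $h$ and $t$ is needed. In general the condition $h=o(t)$ is sharp. On one example with linear dynamics, the global regularization has non-extremal limits whenever $t/h$ stays bounded, and the local, L-shaped and nonsmooth regularizations have such limits however $t$ and $h$ tend to zero.
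\end{abstract}

\section{Introduction}\label{sec:intro}

We consider \emph{optimal control problems with vanishing constraints} of the form
\begin{equation}\label{OC}
\begin{array}{ll}
\min & \varphi(x(0),x(1))\\
\text{s.t.} & \dot x=F(x,u):=f(x)+B(x)u,\quad u\in U,\\
& G_i(x,u)\,u_i\le 0\quad (i=1,\dots,l),\\
& (x(0),x(1))\in Z,
\end{array}
\end{equation}
where $G_i(x,u):=c_i(x)+\kappa_iu_i$ with constants $\kappa_i\ge0$. The pointwise constraints are imposed at almost every time $\tau\in[0,1]$. The data $\varphi,f,B,c_i$ are continuously differentiable, $Z\subset\R^{2n}$ is closed, and $U\subset\R^m$ is nonempty, compact and convex with $u_1,\dots,u_l\ge0$ on $U$. An index $i$ is called \emph{detachable} if $u-u_ie_i\in U$ for all $u\in U$. We put
\[
P:=\{i\mid\kappa_i=0\},\qquad Q:=\{i\mid\kappa_i>0\},
\]
and assume throughout that every $i\in Q$ is detachable.

For $i\in P$, the control $u_i$ is available only in the region $c_i(x)\le0$. Such constraints arise in the outer convexification of mixed-integer control problems \cite{JKS}, where $U$ is a simplex, and are closely related to state-triggered constraints \cite{SRA}. The constraint on the cooling system in the re-entry problem of Hoheisel, Pablos, Pooladian, Schwartz and Steverango \cite{HPPSS} has the above form with $\kappa_i=1$. Smooth time dependence and a free final time can be modelled by additional states.

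Discretization turns \eqref{OC} into a mathematical program with vanishing constraints (MPVC) \cite{AK}. Four one-parameter regularizations for MPVCs are compared in \cite{HPPSS}: the global, local, L-shaped and nonsmooth schemes, which go back to \cite{Sch,SU,KS13,KDB}, respectively. That study treats exact and, following \cite{KS15}, inexact solutions of the subproblems, and it applies the schemes to an implicit Euler discretization of the re-entry problem. Its theorems concern a fixed MPVC, and hence a fixed mesh. They leave open whether the computed trajectories are nearly stationary for the control problem, and which scheme should be used for that purpose.

There is reason for doubt. For discontinuous differential equations, Stewart and Anitescu \cite{SA} showed that fixed-step discretizations give wrong derivatives, and that smoothing repairs this if the step size tends to zero faster than the smoothing parameter; see also \cite{NAD}. The idea of such a coupling is theirs. The positive results known to us restrict the way in which trajectories meet the discontinuities. Haberkorn and Tr\'elat \cite{HT} prove convergence of regularized extremals in continuous time for transversal crossings. The switch-detecting discretization of \cite{FESD} is analyzed for finitely many switches, and the transcription of \cite{GZ} admits at most one transition per interval. In \eqref{OC}, however, the optimizer chooses the trajectory, and it may well choose to touch or follow a surface $c_i=0$.

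We prove a convergence theorem that needs no such restriction. Let $h$ be the step size of the implicit Euler method and $t$ the regularization parameter.
\begin{itemize}
\item For the global regularization with $h=o(t)$ and tolerances $o(t)$, all limits of bounded sequences of approximate KKT points are \emph{T-extremals} (Theorem~\ref{thm:main}). They satisfy an adjoint equation with measure multipliers and a maximum condition, which is weakened and convexified on the switching surfaces, and their Hamiltonian is constant. Under a constraint qualification, the cost multiplier is positive. If $P=\emptyset$, the condition $h=o(t)$ can be omitted.
\item Every strong local minimizer of \eqref{OC} is a T-extremal (Theorem~\ref{thm:nec}).
\item On one example with a unique T-extremal, the global regularization has other limits whenever $t/h$ stays bounded. The remaining three schemes have other limits however $t$ and $h$ tend to zero (Theorem~\ref{thm:neg}). These are limits of strict local minimizers that are exact KKT points.
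\end{itemize}

The main difficulty is constancy of the Hamiltonian, the condition that determines the switching times. The Euler method does not conserve the Hamiltonian, and the discrete trajectories may pass through the regularization layers arbitrarily often. We compare the Hamiltonian at two nodes whose distance is small relative to $t$, and find that the singular terms of this comparison telescope. The underlying concave-convex structure is the one behind Rockafellar's conservation theorem for nonsmooth Hamiltonian systems \cite{Roc}. Our treatment of the adjoint equation is the usual one for state constraints \cite{Vin}.

Section~\ref{sec:prelim} introduces the stationarity concepts. Section~\ref{sec:conv} contains the convergence results and the comparison of the schemes, and Section~\ref{sec:final} contains final remarks.

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors and $N_Z$ for the limiting normal cone, whose graph is closed \cite{RW}. An \emph{admissible process} is a pair $(x,u)$, with $x$ Lipschitz and $u$ measurable, that satisfies the constraints of \eqref{OC}.

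\section{Preliminaries}\label{sec:prelim}

\subsection{Stationary Points of the Discretized Problems}

For $h=1/N$ and $t>0$, the globally regularized problem reads
\begin{equation}\tag{$R^S(t,h)$}
\begin{array}{ll}
\min&\varphi(x_0,x_N)\\
\text{s.t.}&x_j-x_{j-1}=hF(x_j,u_j),\quad u_j\in U\quad(j=1,\dots,N),\\
&g_{j,i}:=G_i(x_j,u_j)\,u_{j,i}\le t\quad(j=1,\dots,N,\ i=1,\dots,l),\\
&(x_0,x_N)\in Z.
\end{array}
\end{equation}
Given multipliers $\lambda\ge0$, $p_1,\dots,p_{N+1}\in\R^n$ and $\delta_{j,i}\ge0$, we put
\[
\sigma_j:=B(x_j)^Tp_j,\qquad \eta_{j,i}:=\delta_{j,i}u_{j,i},\qquad
\xi_{j,i}:=\delta_{j,i}G_i(x_j,u_j)+\kappa_i\eta_{j,i},
\]
and $\xi_{j,i}:=0$ for $l<i\le m$. For tolerances $\eps,\gamma\ge0$, consider the following conditions, required for all $i,j$ and some $b\in Z$:
\begin{gather}
\big|h^{-1}(x_j-x_{j-1})-F(x_j,u_j)\big|\le\gamma,\label{S1}\\
\Big|h^{-1}(p_{j+1}-p_j)+F_x(x_j,u_j)^Tp_j-\sum_{i=1}^l\eta_{j,i}\nabla c_i(x_j)\Big|\le\gamma,\label{S2}\\
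u_j\in U,\qquad(\sigma_j-\xi_j)^T(w-u_j)\le\eps\quad(w\in U),\label{S3}\\
g_{j,i}\le(1+\eps)t,\qquad\delta_{j,i}\,|g_{j,i}-t|\le\eps,\label{S4}\\
|(x_0,x_N)-b|\le\gamma,\qquad
\dist\big((p_1,-p_{N+1})-\lambda\nabla\varphi(x_0,x_N),\,N_Z(b)\big)\le\gamma.\label{S5}
\end{gather}

\begin{definition}
A point $(x_0,\dots,x_N,u_1,\dots,u_N)$ is \emph{$(\eps,\gamma)$-stationary} for $R^S(t,h)$ if \eqref{S1}--\eqref{S5} hold for some multipliers with $\lambda=1$.
\end{definition}

For $\eps=\gamma=0$ these are the KKT conditions, with multipliers $p_j$ for the state equations and $h\delta_{j,i}$ for the regularized constraints. In contrast to the $\eps$-stationarity used in \cite{HPPSS}, residuals are measured per unit time, the violation of $g_{j,i}\le t$ is measured relative to $t$, and $u_j\in U$ and $\delta_{j,i}\ge0$ hold exactly.

We identify discrete states with their piecewise linear interpolants. All other grid functions are identified with step functions that take their $j$th value on $((j-1)h,jh]$. Discrete points \emph{converge} to $(x,u)$ if the states converge uniformly and the controls converge weakly$^*$ in $L^\infty$.

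\subsection{Stationary Points of the Control Problem}

For $x\in\R^n$ let
\[
U(x):=\{v\in U\mid G_i(x,v)v_i\le0\ (i=1,\dots,l)\}.
\]
This set is convex, because each constraint confines $v_i\ge0$ to an interval. For $v\in U(x)$ put
\[
J(x,v):=\{i\le l\mid v_i=0,\ c_i(x)\ge0\},
\]
which is $I_{0+}\cup I_{00}$ in the usual MPVC notation. For $p\in\R^n$ and $E\in\R$, let $M(x,p,E)$ be the set of all $(v,\zeta)\in U(x)\times\R^Q_+$ such that
\begin{gather}
p^TF(x,v)=E,\qquad\zeta_iG_i(x,v)=0\quad(i\in Q),\label{M1}\\
p^TF(x,w)-\sum_{i\in Q}\zeta_iG_i(x,w)\le E\quad\text{for all }w\in U\text{ with }w_i=0\ (i\in J(x,v)).\label{M2}
\end{gather}

\begin{definition}\label{def:T}
Let $(x,u)$ be admissible. A \emph{T-multiplier} consists of numbers $\lambda\ge0$ and $E\in\R$, a vector $p(0^-)$, a function $p:[0,1]\to\R^n$ of bounded variation, and finite nonnegative Borel measures $\mu_1,\dots,\mu_l$ on $[0,1]$ with the following properties, where $\sigma:=B(x)^Tp$.
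\begin{itemize}
\item[(a)] We have $(p(0^-),-p(1))\in\lambda\nabla\varphi(x(0),x(1))+N_Z(x(0),x(1))$ and
\[
p(\tau)=p(0^-)-\int_0^\tau F_x(x,u)^Tp\,d\tau'+\sum_{i=1}^l\int_{[0,\tau]}\nabla c_i(x)\,d\mu_i\qquad(\tau\in[0,1]).
\]
\item[(b)] For $i\in P$, the measure $\mu_i$ is concentrated on $\{\tau\mid c_i(x(\tau))=0\}$. For $i\in Q$, it has a bounded density $\eta_i$.
\item[(c)] $(u(\tau),\eta_Q(\tau))\in\conv M(x(\tau),p(\tau),E)$ for almost every $\tau$.
\item[(d)] For $i\in Q$ we have $\kappa_i\eta_i\le\max\{\sigma_i,0\}$ almost everywhere. For detachable $i\in P$ we have $\sigma_i(\tau)\ge0$ at every $\tau\in(0,1)\cap\supp\mu_i$ that is not an atom of $\mu_1+\dots+\mu_l$.
\end{itemize}
The process is a \emph{T-extremal} if it has a T-multiplier with $(\lambda,p(0^-),\mu)\ne0$.
\end{definition}

The measure $\mu_i$ plays the role of the MPVC multiplier $\eta^G_i$. If $U$ is a box and $i$ is biactive, then $\kappa_i\eta_i^G-\sigma_i$ corresponds to $\eta^H_i$. Thus (d) is the sign condition $\eta_i^G\eta_i^H\le0$ of T-stationarity.

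The convex hull in (c) matters only when $c_i(x(\tau))=0$ for some $i\in P$. Otherwise $J(x,v)$ is the same for all $v\in U(x)$, and $M(x,p,E)$ is convex; complementarity for a convex combination follows from \eqref{M2} with $w=v$. If $Q=\emptyset$, then off the switching surfaces (c) says that $u(\tau)$ maximizes the Hamiltonian $p^TF$ over $U(x(\tau))$ and that the maximum is the constant $E$. At a transversal crossing of one surface, we thus recover the conditions of the hybrid maximum principle: $p$ jumps along $\nabla c_i$, and the maximized Hamiltonian does not jump.

\subsection{A Constraint Qualification}

The following condition is modelled on MPVC-MFCQ, written as positive linear independence.

\begin{definition}
An admissible process satisfies \emph{OC-MFCQ} if each of its T-multipliers with $\lambda=0$ has $p(0^-)=0$ and $\mu=0$.
\end{definition}

\begin{lemma}\label{lem:cq}
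Let the final state be free, that is, $Z=Z_0\times\R^n$. An admissible process $(x,u)$ satisfies OC-MFCQ if $P=\emptyset$. It also does so if $Q=\emptyset$, no $c_i$ vanishes at $x(0)$ or $x(1)$, and one of the following holds at each $\tau$ at which some $c_i(x(\tau))$ vanishes:
\begin{itemize}
\item[(i)] there is $w\in U$ such that $w_i=0$ whenever $c_i(x(\tau))\ge0$, and $\nabla c_i(x(\tau))^TF(x(\tau),w)<0$ whenever $c_i(x(\tau))=0$;
\item[(ii)] only one $c_i$ vanishes at $x(\tau)$, and $|\nabla c_i(x)^T\dot x|$ is essentially bounded away from zero near $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda=0$, so that $p(1)=0$. If $P=\emptyset$, then $p$ is absolutely continuous and (d) bounds $|\dot p|$ by a multiple of $|p|$. Hence $p=0$ and $\eta_Q=0$.

In the second case it suffices to prove $\mu=0$. Suppose otherwise, and let $\tau^*\in(0,1)$ be the largest point in the support of $\sum_i\mu_i$. Then $p=0$ on $[\tau^*,1]$, so $E=0$. For $\tau<\tau^*$ put $\alpha_i(\tau):=\mu_i((\tau,\tau^*])$ and $\alpha:=\sum_i\alpha_i>0$. By (a) and Gronwall's lemma,
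\[
p(\tau)=-\sum_i\alpha_i(\tau)\nabla c_i(x(\tau^*))+o(\alpha(\tau))\qquad(\tau\uparrow\tau^*).
\]
Only indices with $c_i(x(\tau^*))=0$ contribute. Under (i), the vector $w$ belonging to $\tau^*$ may be used in \eqref{M2} at nearby times, and it gives $E\ge p^TF(x,w)>0$. Under (ii) we get $E=p^T\dot x\ne0$. Both contradict $E=0$.
\end{proof}

\section{Convergence Properties under Mesh Refinement}\label{sec:conv}

\subsection{The Global Regularization}

\begin{theorem}\label{thm:main}
Let $t_k,h_k,\gamma_k\to0$ and $\eps_k=o(t_k)$. If $P\neq\emptyset$, assume also that $h_k=o(t_k)$. Let $(x^k,u^k)$ be $(\eps_k,\gamma_k)$-stationary points of $R^S(t_k,h_k)$ with uniformly bounded states. Then the sequence has convergent subsequences, and the limit of each of them is a T-extremal of \eqref{OC}. If the limit satisfies OC-MFCQ, one can take $\lambda=1$. If the controls converge in $L^1$, one can omit the convex hull in Definition~\ref{def:T}(c).
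\end{theorem}

Dividing the multipliers by a number that is at least one preserves \eqref{S1}--\eqref{S5}. We may therefore replace $\lambda=1$ by the normalization
\begin{equation}\label{norm}
\lambda+|p_1|+h\sum_{j,i}\eta_{j,i}=1.
\end{equation}
The proof uses only \eqref{S1}--\eqref{S5}, \eqref{norm}, the bound on the states and the assumptions on the parameters.

We mostly suppress $k$ and take it sufficiently large. The letter $C$ denotes constants and $\theta$ denotes nonnegative null sequences in $k$. Both are independent of the nodes and may change from line to line. From \eqref{S1}, \eqref{S2}, \eqref{norm} and the discrete Gronwall lemma we obtain
\begin{equation}\label{basic}
|x_j-x_{j-1}|\le Ch,\quad|p_j|\le C,\quad|p_{j+1}-p_j|\le Ch(1+|\eta_j|),\quad\sum_j|p_{j+1}-p_j|\le C.
\end{equation}
Condition \eqref{S4} yields
\begin{equation}\label{compl}
\xi_{j,i}u_{j,i}\ge t\delta_{j,i}-\eps,\qquad
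\delta_{j,i}|G_i(x_j,u_j)|\,u_{j,i}^2\le t\eta_{j,i}+C\eps.
\end{equation}
We call $(j,i)$ \emph{active} if $g_{j,i}\ge t/2$. In that case $G_i(x_j,u_j)\ge t/C$ and $u_{j,i}\ge t/C$. For inactive pairs, \eqref{S4} gives $\delta_{j,i}\le2\eps/t\to0$.

\begin{lemma}\label{lem:mult}
\begin{itemize}
\item[(a)] If $i$ is detachable and $(j,i)$ is active, then $0\le\kappa_i\eta_{j,i}\le\xi_{j,i}\le\sigma_{j,i}+\theta$. In particular, $\eta_{j,i}$ and $\xi_{j,i}$ are uniformly bounded for $i\in Q$ and all $j$.
\item[(b)] For all $i,j$ we have $t\delta_{j,i}\le C(1+|\eta_j|)$. Moreover, $h\sum_jt\delta_{j,i}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Insert $w=u_j-u_{j,i}e_i$ in \eqref{S3} and divide by $u_{j,i}\ge t/C$. For inactive pairs, $\eta_{j,i}$ and $\xi_{j,i}$ tend to zero uniformly.

(b) Fix $\beta\in(0,1]$. There is $\rho>0$ such that, for every $u\in U$, some $w\in U$ satisfies $|w-u|\le\beta$ and $w_i=0$ for all $i\le l$ with $u_i<\rho$. Indeed, otherwise there would be a convergent sequence of counterexamples with $\rho\to0$ and a fixed set of such indices, and its limit would eventually serve as $w$.

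Take this $w$ for $u=u_j$, and let $S:=\{i\le l\mid u_{j,i}<\rho\}$. By \eqref{S3} and \eqref{compl},
\[
\sum_{i\in S}t\delta_{j,i}\le l\eps+\sum_{i\in S}\xi_{j,i}u_{j,i}\le(l+1)\eps+C\beta+\beta\sum_{i\notin S}|\xi_{j,i}|.
\]
For $i\le l$ outside $S$ we have $t\delta_{j,i}\le t\eta_{j,i}/\rho$, and (a) and \eqref{compl} give $|\xi_{j,i}|\le C+\rho^{-2}(t\eta_{j,i}+C\eps)$. Consequently,
\[
t\delta_{j,i}\le C\beta+C_\beta(t|\eta_j|+\eps)\qquad(i=1,\dots,l),
\]
where $C$ does not depend on $\beta$. The choice $\beta=1$ proves the first assertion. For the second, sum over $j$, use \eqref{norm}, let $k\to\infty$ and then let $\beta\to0$.
\end{proof}

We now study the discrete Hamiltonian $E_j:=p_j^TF(x_j,u_j)$ on the time scale
\[
r:=dh,\qquad d:=\max\big\{1,\lceil\sqrt{\eps t}/h\rceil\big\}.
\]
Since $\sqrt{\eps t}\le r\le\sqrt{\eps t}+h$, we have
\begin{equation}\label{scale}
r\to0,\qquad\eps/r\to0,\qquad\text{and}\quad r/t\to0\ \text{ if }P\ne\emptyset.
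\end{equation}

\begin{lemma}\label{lem:two}
For all $j,s\in\{1,\dots,N\}$ with $|s-j|\le d$,
\begin{equation}\label{two}
E_s-E_j\ge h^{-1}W(j,s)-Cr-\theta r|\eta_s|-\gamma|p_s-p_j|,
\end{equation}
where $W(j,s):=(p_s-p_j)^T(x_j-x_{j-1})-(p_{s+1}-p_s)^T(x_s-x_j)$.
\end{lemma}

\begin{proof}
Let $\Delta_i:=c_i(x_s)-c_i(x_j)$, so that $|\Delta_i|\le Cr$. We first show that
\begin{equation}\label{one}
\xi_{s,i}(u_{j,i}-u_{s,i})\le\eta_{s,i}\Delta_i+Cr+\theta r|\eta_s|\qquad(i=1,\dots,l).
\end{equation}
Fix $i$ and put
\[
e:=\delta_{s,i}(g_{j,i}-g_{s,i}),\qquad D:=G_i(x_s,u_s)+\kappa_iu_{j,i}.
\]
By \eqref{S4}, Lemma~\ref{lem:mult}(b) and \eqref{scale},
\[
e^+:=\max\{e,0\}\le\eps t\delta_{s,i}+\eps\le\theta r(1+|\eta_s|).
\]
Expanding $g_{j,i}-g_{s,i}$ gives
\begin{equation}\label{ident}
\delta_{s,i}D\,(u_{j,i}-u_{s,i})=e+\delta_{s,i}u_{j,i}\Delta_i.
\end{equation}
Note also that $\delta_{s,i}D=\xi_{s,i}+\kappa_i\delta_{s,i}(u_{j,i}-u_{s,i})$. We distinguish three cases.

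\emph{Case 1: $(s,i)$ is inactive.} The left side of \eqref{one} is at most the left side of \eqref{ident}. Since $\delta_{s,i}\le1$, it is at most $e^++Cr$, while $|\eta_{s,i}\Delta_i|\le Cr$.

\emph{Case 2: $(s,i)$ is active and $i\in Q$.} Here $\xi_{s,i},\eta_{s,i}\in[0,C]$, so we may assume $\delta_{s,i}>0$ and $u_{j,i}>u_{s,i}$. Then $\delta_{s,i}D\ge\xi_{s,i}$ and $D\ge\kappa_iu_{j,i}>0$. Multiplication of \eqref{ident} by $\xi_{s,i}/(\delta_{s,i}D)$ gives
\[
\xi_{s,i}(u_{j,i}-u_{s,i})\le e^++\xi_{s,i}|\Delta_i|/\kappa_i\le e^++Cr,
\]
and again $|\eta_{s,i}\Delta_i|\le Cr$.

\emph{Case 3: $(s,i)$ is active and $i\in P$.} Now $c_i(x_s)\ge t/C$. By \eqref{scale}, $c_i(x_j)>0$ and $|c_i(x_s)/c_i(x_j)-1|\le Cr/t\to0$. Identity \eqref{ident} can be written as $\delta_{s,i}c_i(x_j)(u_{j,i}-u_{s,i})=e+\eta_{s,i}\Delta_i$. Hence
\[
\xi_{s,i}(u_{j,i}-u_{s,i})=\frac{c_i(x_s)}{c_i(x_j)}\,(e+\eta_{s,i}\Delta_i)\le\eta_{s,i}\Delta_i+2e^++C\,\frac rt\,r\,\eta_{s,i}.
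\]
This proves \eqref{one}. Case 3 is the only place where $h=o(t)$ is used.

The gradients $\nabla c_i$ are uniformly continuous on bounded sets, so \eqref{S2} yields
\[
\sum_i\eta_{s,i}\Delta_i\le h^{-1}(p_{s+1}-p_s)^T(x_s-x_j)+Cr+\theta r|\eta_s|.
\]
By \eqref{one}, and by \eqref{S3} at the node $s$ with $w=u_j$, an upper bound of the same form holds for $\sigma_s^T(u_j-u_s)$. Finally,
\[
E_s-E_j=-\sigma_s^T(u_j-u_s)+p_s^T\big(F(x_s,u_j)-F(x_j,u_j)\big)+(p_s-p_j)^TF(x_j,u_j).
\]
The middle term is at least $-Cr$. Applying \eqref{S1} to the last term gives \eqref{two}.
\end{proof}

The adjoint variables may develop jumps in the limit. The next lemma shows that the Hamiltonian does not.

\begin{lemma}\label{lem:lip}
A subsequence of the step functions $E^k$ converges in $L^1(0,1)$ to a Lipschitz function $E(\cdot)$.
\end{lemma}

\begin{proof}
Use \eqref{two} for $(j,s)$ and for $(s,j)$. Together with \eqref{basic}, this gives
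\[
|E_s-E_j|\le C|p_s-p_j|+Cr(1+|\eta_s|+|\eta_j|)\qquad(|s-j|\le d).
\]
For $|\nu|\le d$ we have $h\sum_j|p_{j+\nu}-p_j|\le Cr$, and therefore $h\sum_j|E_{j+\nu}-E_j|\le Cr$. Here sums extend over all indices for which the terms are defined.

Consider the averages $\bar E_j:=d^{-1}\sum_{\nu=0}^{d-1}E_{j+\nu}$ for $j\le N-d+1$, extended constantly to the remaining nodes. They are uniformly bounded and satisfy
\[
h\sum_j|\bar E_j-E_j|\le Cr,\qquad
\sum_j|\bar E_{j+1}-\bar E_j|=d^{-1}\sum_j|E_{j+d}-E_j|\le C.
\]
By Helly's theorem, a subsequence of $E^k$ converges in $L^1$ to some $E(\cdot)$.

To prove that the limit is Lipschitz, define the discrete area
\[
A(j,s):=\sum_{q=j}^{s-1}(p_s-p_q)^T(x_q-x_{q-1}),
\]
where $\sum_{q=j}^{s-1}$ means $-\sum_{q=s}^{j-1}$ if $s<j$. Splitting $p_{s+1}-p_q=(p_{s+1}-p_s)+(p_s-p_q)$ in $A(j+1,s+1)$ gives the exact identity
\begin{equation}\label{tele}
W(j,s)=A(j,s)-A(j+1,s+1).
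\end{equation}
Let $\nu=\pm d$. Then $|A(j,j+\nu)|$ is at most $Cr$ times the variation of $p$ between the nodes $j$ and $j+\nu$. Thus \eqref{basic} implies $h\sum_j|A(j,j+\nu)|\le Cr^2$.

Take $0\le\chi\in C_c^\infty(0,1)$ and put $\chi_j:=\chi(jh)$. Multiply \eqref{two} with $s=j+\nu$ by $h\chi_j/r$ and sum over $j$. Using \eqref{tele}, \eqref{norm} and summation by parts, we obtain
\[
h\sum_jE_j\,\frac{\chi_{j-\nu}-\chi_j}{r}\ \ge\ \frac1r\sum_j(\chi_j-\chi_{j-1})A(j,j+\nu)-Ch\sum_j\chi_j-C(\theta+\gamma)\|\chi\|_\infty.
\]
The first term on the right has modulus at most $Cr\|\chi'\|_\infty$. The left side tends to $\mp\int E\chi'$. The two choices of sign give $|\int E\chi'|\le C\int\chi$. Hence the distributional derivative of $E(\cdot)$ lies between $-C$ and $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: compactness and the adjoint equation.} By \eqref{basic} and the compactness of $U$, convergent subsequences exist. Take one with limit $(x,u)$. Since $F$ is affine in $u$, \eqref{S1} gives $\dot x=F(x,u)$. By \eqref{S5}, the endpoints belong to $Z$.

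After passing to a further subsequence, we have $\lambda^k\to\lambda$ and $p_1^k\to p(0^-)$, the measures $\eta_i^k\,d\tau$ converge weakly$^*$ to measures $\mu_i\ge0$ on $[0,1]$, and $p^k$ converges pointwise and in $L^1$ by Helly's theorem. Equation \eqref{norm} becomes
\begin{equation}\label{nontriv}
\lambda+|p(0^-)|+\sum_i\mu_i([0,1])=1.
\end{equation}
Since $F_x$ is affine in $u$, we can sum \eqref{S2} and pass to the limit. The resulting function $p$ satisfies the integral equation in Definition~\ref{def:T}(a). We have $p^k(\tau)\to p(\tau)$ at each $\tau\in(0,1)$ that is not an atom of $\sum_i\mu_i$, and $p^k_{N+1}\to p(1)$. The endpoint condition follows from \eqref{S5}.

\emph{Step 2: supports and signs.} By \eqref{S4} and Lemma~\ref{lem:mult}(b),
\begin{equation}\label{slack}
h\sum_j\eta_{j,i}|G_i(x_j,u_j)|\le h\sum_jt\delta_{j,i}+\eps\to0.
\end{equation}
For $i\in P$ this gives $\int|c_i(x)|\,d\mu_i=0$. For $i\in Q$, Lemma~\ref{lem:mult}(a) and the bound for inactive pairs give $\kappa_i\eta_i^k\le\max\{\sigma_i^k,0\}+\theta$. Thus $\eta_i^k$ converges weakly$^*$ in $L^\infty$ to a density $\eta_i$ that satisfies (d).

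Let $i\in P$ be detachable, and let $\tau\in(0,1)$ be a non-atom with $\sigma_i(\tau)<0$. By \eqref{basic}, the variation of $p^k$ on a sufficiently small interval around $\tau$ is as small as we wish for all large $k$. So $\sigma_i^k\le\sigma_i(\tau)/2$ on such an interval. By Lemma~\ref{lem:mult}(a), the corresponding pairs $(j,i)$ are inactive. Hence $\eta_i^k\to0$ uniformly there, and $\tau\notin\supp\mu_i$. This proves (b) and (d).

\emph{Step 3: the maximum condition.} By Lemma~\ref{lem:lip}, \eqref{norm} and \eqref{slack}, we may assume that, almost everywhere,
\[
p^k\to p,\qquad E^k\to E(\cdot),\qquad t_k\eta^k\to0,\qquad\eta_i^kG_i^k\to0,
\]
where $G_i^k$ is the step function with values $G_i(x_j,u_j)$. Fix a time $\tau$ at which these limits hold. Let $\Lambda(\tau)$ be the compact set of cluster points of the bounded sequence $(u^k(\tau),\eta_Q^k(\tau))$. We claim that
\begin{equation}\label{cluster}
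\Lambda(\tau)\subset M(x(\tau),p(\tau),E(\tau)).
\end{equation}
Let $(v,\zeta)\in\Lambda(\tau)$, and work at $\tau$ along a subsequence that converges to it. Then $v\in U(x(\tau))$ by \eqref{S4}, and \eqref{M1} holds. Put $J:=J(x(\tau),v)$, and let $i\le l$ lie outside $J$. If $v_i>0$, then $\delta_i^kG_i^k\to0$ by \eqref{compl}. If $v_i=0$, then $c_i(x(\tau))<0$, so the constraint is eventually inactive and again $\delta_i^kG_i^k\to0$. Thus $\xi_i^k\to0$ for $i\in P\setminus J$ and $\xi_i^k\to\kappa_i\zeta_i$ for $i\in Q\setminus J$.

For $w\in U$ with $w_J=0$, \eqref{S3} and the first inequality of \eqref{compl} give
\[
(\sigma^k)^T(w-u^k)-\sum_{i\notin J}\xi_i^k(w_i-u_i^k)\le(l+1)\eps_k.
\]
In the limit, $\sigma^T(w-v)-\sum_{i\in Q}\kappa_i\zeta_i(w_i-v_i)\le0$. In view of \eqref{M1}, this is \eqref{M2}, and \eqref{cluster} is proved.

By Mazur's lemma, $(u(\tau),\eta_Q(\tau))$ lies for almost every $\tau$ in the closed convex hull of each tail of $(u^k(\tau),\eta_Q^k(\tau))$, and hence in $\conv\Lambda(\tau)$. In particular, $u(\tau)\in U(x(\tau))$, so $(x,u)$ is admissible. To obtain (c), it remains to show that $E(\cdot)$ is constant.

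\emph{Step 4: constancy of the Hamiltonian.} Let $(v,\zeta)$ be a measurable selection of $\Lambda$. We claim that, almost everywhere,
\begin{equation}\label{deriv}
\dot E=\dot p^TF(x,v)+p^TF_x(x,v)\dot x-\sum_{i\in Q}\zeta_i\nabla c_i(x)^T\dot x,
\end{equation}
where $\dot p$ is the pointwise derivative of $p$. By Lusin's theorem, almost all of $[0,1]$ is covered by countably many compact sets on each of which \eqref{cluster} holds, $v$ is continuous, and the index sets $J(x,v)$ and $\{i\in Q\mid G_i(x,v)=0\}$ are constant. Let $\tau$ be a density point of one of these sets at which $x$, $p$ and $E$ are differentiable, and let $\tau'$ belong to the same set.

We may use $w=v(\tau')$ in \eqref{M2} at time $\tau$. Moreover, $\zeta_i(\tau)G_i(x(\tau'),v(\tau'))=0$ for $i\in Q$. Together with \eqref{M1} at time $\tau'$, this gives
\begin{align*}
E(\tau')-E(\tau)\le{}&p(\tau')^TF(x(\tau'),v(\tau'))-p(\tau)^TF(x(\tau),v(\tau'))\\
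&-\sum_{i\in Q}\zeta_i(\tau)\big(c_i(x(\tau'))-c_i(x(\tau))\big).
\end{align*}
Divide by $\tau'-\tau$ and let $\tau'$ tend to $\tau$ within the set, once from each side. This proves \eqref{deriv}.

As a pointwise outer limit of measurable maps, $\Lambda$ is measurable. Carath\'eodory's theorem and measurable selection \cite[Chapter~14]{RW} therefore represent $(u,\eta_Q)$ as a convex combination, with measurable weights, of finitely many measurable selections of $\Lambda$. The right side of \eqref{deriv} is affine in $(v,\zeta)$, so \eqref{deriv} also holds with $(u,\eta_Q)$ in place of $(v,\zeta)$. Inserting the adjoint equation, we find
\[
\dot E=\sum_{i\in P}\mu_i'\,\nabla c_i(x)^T\dot x\qquad\text{almost everywhere},
\]
where $\mu_i'$ is the density of the absolutely continuous part of $\mu_i$. By (b), $\mu_i'=0$ almost everywhere outside $\{c_i(x)=0\}$. On that set, the derivative of the Lipschitz function $c_i(x(\cdot))$ vanishes almost everywhere. Hence $\dot E=0$ almost everywhere. Since $E(\cdot)$ is Lipschitz, it is constant.

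By \eqref{nontriv}, $(x,u)$ is a T-extremal. Under OC-MFCQ we have $\lambda>0$ and can rescale to $\lambda=1$. If $u^k\to u$ in $L^1$, we may assume convergence almost everywhere. All elements of $\Lambda(\tau)$ then have first component $u(\tau)$. For fixed $v$, the conditions \eqref{M1} and \eqref{M2} are convex in $\zeta$, so the convex hull in (c) is not needed.
\end{proof}

As in finite dimensions, the maximum condition cannot be extended to biactive indices.

\begin{example}
Minimize $-y(0)-z(1)$ subject to $\dot y=0$, $\dot z=u$, $z(0)=0$, $u\in[0,1]$ and $yu\le0$. For $t<1$ and every $h$, the point with $y_j=u_j=\sqrt t$ is a KKT point of $R^S(t,h)$, with $\delta_j=1/\sqrt t$ and $\sigma_j=1$. In the limit $y=u=0$, whereas the Hamiltonian is maximized over $U(x)=[0,1]$ by $u=1$.
\end{example}

\subsection{Necessity of the Limiting Conditions}

An admissible process $(x^*,u^*)$ is a \emph{strong local minimizer} if, for some $\rho>0$, it is optimal among the admissible processes with $\|x-x^*\|_\infty\le\rho$. We verify that T-extremality is an optimality condition, using the method of discrete approximations \cite{Mor}.

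\begin{theorem}\label{thm:nec}
Every strong local minimizer of \eqref{OC} is a T-extremal.
\end{theorem}

\begin{proof}
Append $m$ states with derivative $u$ and free endpoint values. Their adjoint variables vanish in every T-multiplier, so it suffices to treat the extended problem. In that problem, the state determines the control.

Let $h\to0$ and $t=\sqrt h$. We minimize
\[
\varphi(x_0,x_N)+h^{-1}|(x_0,x_N)-b|^2+h\sum_{j=1}^N|x_j-x^*(jh)|^2
\]
subject to $b\in Z$, the bounds $|x_j-x^*(jh)|\le\rho$ for $j=0,\dots,N$, and all constraints of $R^S(t,h)$ except the endpoint constraint.

To construct a feasible point, let $u_j$ be the mean of $u^*$ over the $j$th cell, and let $x_0=x^*(0)$ and $b=(x^*(0),x^*(1))$. Since $F$ is affine in $u$, the values $x^*(jh)$ satisfy the Euler equations up to $O(h^2)$. By the contraction principle and Gronwall's lemma, these equations have a solution with $|x_j-x^*(jh)|\le Ch$. If $u_{j,i}>0$, some time $\tau$ in the cell has $u_i^*(\tau)\ge u_{j,i}$ and $G_i(x^*(\tau),u^*(\tau))\le0$. Hence $g_{j,i}\le Ch\le t$. The point is feasible for small $h$, and its cost is at most $\varphi(x^*(0),x^*(1))+Ch$.

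Minimizers therefore exist, and they satisfy $|(x_0,x_N)-b|\to0$. Any limit $(x,u)$ of them is admissible, by Mazur's lemma and the convexity of $U(x(\tau))$ as in Step 3 above. It satisfies $\|x-x^*\|_\infty\le\rho$ and
\[
\varphi(x(0),x(1))+\int_0^1|x-x^*|^2\,d\tau\le\varphi(x^*(0),x^*(1)).
\]
So the minimizers converge to $(x^*,u^*)$, and the bounds involving $\rho$ are eventually inactive.

The Fritz John conditions provide multipliers $(\lambda,p,\delta)\ne0$. They can be scaled to satisfy \eqref{norm}. Indeed, $\eta=0$ forces $\delta=0$ by complementarity, and then $\lambda=0$ and $p_1=0$ force $p=0$. Conditions \eqref{S1}, \eqref{S3} and \eqref{S4} hold exactly. The residual in \eqref{S2} is $2\lambda|x_j-x^*(jh)|$, which tends to zero uniformly. Finally,
\[
(p_1,-p_{N+1})-\lambda\nabla\varphi(x_0,x_N)=2\lambda h^{-1}\big((x_0,x_N)-b\big)\in N_Z(b).
\]
Thus \eqref{S1}--\eqref{S5} and \eqref{norm} hold with $\eps=0$ and $\gamma\to0$, and the proof of Theorem~\ref{thm:main} applies.
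\end{proof}

\subsection{The Other Regularizations and Sharpness of the Coupling}

Each scheme in \cite{HPPSS} keeps $H\ge0$ and replaces $GH\le0$ by an inequality $\Phi(G,H)\le0$. For the global, local, nonsmooth and L-shaped schemes, respectively,
\begin{gather*}
\Phi^S=GH-t,\qquad\Phi^{SU}=G+H-\psi_t(G-H),\qquad\Phi^{KDB}=G(H-t),\\
\Phi^{KS}=\begin{cases}G(H-t)&\text{if }G+H\ge t,\\-\frac12\big(G^2+(H-t)^2\big)&\text{otherwise.}\end{cases}
\end{gather*}
Here $\psi_t$ is a convex $C^2$ function with $\psi_t(a)=|a|$ for $|a|\ge t$ and $|\psi_t'(a)|<1$ for $|a|<t$. The choice $\Phi=GH$ gives the unregularized discretization. We apply these schemes to
\begin{equation}\label{ex}
\begin{array}{ll}
\min&(y(0)-1)^2-z(1)\\
\text{s.t.}&\dot y=-1,\quad\dot z=u,\quad u\in[0,1],\quad yu\le0,\\
&y(0)\in[\frac14,\frac34],\quad z(0)=0.
\end{array}
\end{equation}
Let $\Pi_\alpha$ be the process with $y(0)=\alpha$ whose control switches from $0$ to $1$ at time $\alpha$. Its cost is $\alpha^2-\alpha$, and $\Pi_{1/2}$ is the global minimizer.

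\begin{theorem}\label{thm:neg}
Every admissible process of \eqref{ex} satisfies OC-MFCQ, and $\Pi_{1/2}$ is the only T-extremal. Let $t_k,h_k\to0$.
\begin{itemize}
\item[(a)] For the local, L-shaped and nonsmooth regularizations, and for the unregularized discretization, every $\Pi_\alpha$ with $\alpha\in(\frac14,\frac34)$ is a limit of strict local minimizers of the discrete problems that are also KKT points.
\item[(b)] If $t_k/h_k\to\rho\in[0,\infty)$, the same holds for the global regularization and all $\alpha$ in an open interval containing $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a T-multiplier of an admissible process with $y(0)=\alpha$. The measure $\mu$ is a point mass $\bar\mu$ at time $\alpha$. We have $p_z=\lambda$, while $p_y=-\bar\mu$ before that time and $p_y=0$ afterwards. The Hamiltonian $-p_y+p_zu$ equals $\bar\mu$ before time $\alpha$, and its maximum afterwards is $\lambda$. Hence $\bar\mu=\lambda$, which proves OC-MFCQ. For $\lambda=1$ we get $u=1$ after time $\alpha$ and $0\in2\alpha-1+N_{[1/4,3/4]}(\alpha)$. This singles out $\Pi_{1/2}$.

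In the discrete problems we eliminate the linear state equations, so that $y_j=\alpha-jh$ and $z_N=h\sum_ju_j$. Let $t<1$ and
\[
\omega(g):=\max\{u\in[0,1]\mid\Phi(g,u)\le0\}.
\]
For fixed $\alpha$, the unique best control is $u_j=\omega(y_j)$, and its cost is
\[
V(\alpha):=(\alpha-1)^2-h\sum_{j=1}^N\omega(\alpha-jh).
\]
Strict local minimizers of $V$ thus give strict local minimizers of the discrete problem.

Put $g_0:=0$ in (a) and $g_0:=t$ in (b). Then $\omega=1$ on $(-\infty,g_0]$. On $(g_0,\infty)$, the function $\omega$ is convex, nonincreasing and $C^1$, with $\Phi=0$ and $\partial_H\Phi>0$ on its graph. In (a) it is at most $t$ there. To see this, note that $\omega(g)=t/g$ for the global scheme, $\omega=t$ for the L-shaped and nonsmooth schemes, and $\omega=0$ without regularization. The function $\Phi^{SU}$ is concave and nondecreasing in both arguments. For $g>0$ it satisfies $\Phi^{SU}(g,0)\le0<\Phi^{SU}(g,t)$ and $\partial_H\Phi^{SU}(g,u)>0$ for $u\le t$. The assertions for the local scheme follow from these facts and the implicit function theorem.

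Choose nodes $j_k$ such that $\alpha_k:=g_0+j_kh\to\alpha$. The left derivative of $V$ at $\alpha_k$ is
\[
V'_-=-2(1-\alpha_k)+h\sum_{q=1}^{j_k-1}|\omega'(g_0+qh)|.
\]
In (a), convexity bounds the last term by $\omega(0^+)\le t$, so $V'_-<0$ for large $k$. To the right of $\alpha_k$, the function $V$ jumps upwards by at least $h(1-t)$. Hence $\alpha_k$ is a strict local minimizer.

In (b), $V$ is continuous, its right derivative at $\alpha_k$ is $V'_+=V'_-+h/t$, and
\[
V'_-\to-2(1-\alpha)+\Sigma(\rho),\qquad\Sigma(\rho):=\sum_{q=1}^\infty\frac{\rho}{(\rho+q)^2}.
\]
For $\rho>0$, comparison with $\int_0^\infty\rho(\rho+q)^{-2}\,dq=1$ gives $\Sigma(\rho)<1<\Sigma(\rho)+1/\rho$. This also holds for $\rho=0$ if we set $1/0=\infty$. The conditions
\[
\Sigma(\rho)<2(1-\alpha)<\Sigma(\rho)+1/\rho,\qquad\tfrac14<\alpha<\tfrac34,
\]
therefore define an open interval containing $\frac12$. For these $\alpha$ we have $V'_-<0<V'_+$ for large $k$, so $\alpha_k$ is again a strict local minimizer.

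It remains to exhibit KKT multipliers. For $j<j_k$, give $\Phi\le0$ the multiplier $h/\partial_H\Phi$. It cancels the derivative of the cost with respect to $u_j$ and contributes $h|\omega'(y_j)|$ to the derivative with respect to $\alpha$. For $j>j_k$, give $u_j\le1$ the multiplier $h$. At $j=j_k$ we have $(y_j,u_j)=(g_0,1)$, where $\Phi=0$, $\partial_G\Phi>0$ and $\partial_H\Phi=g_0\,\partial_G\Phi$. There we give $\Phi\le0$ the multiplier $-V'_-/\partial_G\Phi>0$ and $u_j\le1$ the multiplier $h+g_0V'_-$. The latter equals $h$ in (a) and $tV'_+>0$ in (b). With all other multipliers equal to zero, the KKT conditions hold.

In every case, the controls converge in $L^1$ to that of $\Pi_\alpha$, and the states converge uniformly.
\end{proof}

\subsection{Comparison of the Four Schemes}

If $t_k/h_k$ does not tend to infinity, Theorem~\ref{thm:neg}(b) applies along a subsequence. Hence the global regularization guarantees T-extremal limits on the whole class \eqref{OC} if and only if $h_k=o(t_k)$. Table~\ref{tab} sets our results beside those of \cite{HPPSS} for a fixed mesh.

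\begin{table}[htb]
\centering
\caption{Limits of KKT points. The middle column holds under the constraint qualifications and additional assumptions of \cite[Table~1]{HPPSS}.}\label{tab}
\begin{tabular}{lll}
\toprule
regularization&fixed mesh, $t\to0$&T-extremality guaranteed as $t,h\to0$\\
\midrule
global&T-stationary&if and only if $h=o(t)$\\
local&T-stationary&for no coupling of $t$ and $h$\\
L-shaped&M-stationary&for no coupling of $t$ and $h$\\
nonsmooth&M-stationary&for no coupling of $t$ and $h$\\
\bottomrule
\end{tabular}
\end{table}

The spurious limits in Theorem~\ref{thm:neg} violate only constancy of the Hamiltonian, which jumps from $2(1-\alpha)$ to $1$. Their switching times are locked to the grid. Since they are limits of strict local minimizers and KKT points, a stronger necessary optimality condition for the discrete problems would not remove them.

\section{Final Remarks}\label{sec:final}

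On a fixed mesh, the analysis in \cite{HPPSS} favours the L-shaped scheme for exact solutions and the global scheme for inexact ones. Under mesh refinement, the global scheme is the only one of the four that guarantees T-extremal limits for all problems \eqref{OC}, even if the subproblems are solved exactly. When a constraint is triggered by the state alone, $t$ should remain large compared with $h$, so a further decrease of $t$ should be accompanied by a finer mesh. When all $\kappa_i$ are positive, as for the cooling constraint in \cite{HPPSS}, the global scheme needs no such precaution.

Our results are confined to control-affine dynamics and the implicit Euler method on uniform grids, and they give no rate of convergence. The counterexample has $P\ne\emptyset$, so it does not decide how the other three schemes behave when all $\kappa_i$ are positive.

\end{document}
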